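# Tight diameter bounds for Nielsen's complexity geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of a typical $n$-qubit unitary, and of the hardest one, in Nielsen's geometric model of quantum computation. With one- and two-qubit interactions, both are $4^n\,2^{-(1+o(1))\sqrt{n\log_2 n}}$. To our knowledge, earlier bounds only placed them between $2^n$ and $4^n$, up to polynomial factors. We also give matching bounds for every finite penalty on the remaining interactions, and for binomial penalties.

## 1 Introduction

Nielsen (2006) proposed studying quantum circuits through geometry. In his model, the complexity of a unitary is its distance from the identity in a metric that makes many-qubit interactions expensive. This distance is polynomially related to approximate circuit size (Nielsen et al., 2006; Brown, 2024), and it has become a standard model for the growth of complexity in chaotic systems and black holes (Brown and Susskind, 2018; Brown et al., 2023).

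A basic question about this geometry is how large it is. Every $n$-qubit unitary is a product of $O(4^n)$ two-qubit gates (Shende et al., 2006), so the diameter is $O(4^n)$. Counting circuits shows that about this many gates are needed (Knill, 1995). That argument does not apply directly to paths, because a short path can change direction arbitrarily often. The best lower bound we know of, due to Brown (2023), is $2^n$ up to polynomial factors.

We close this gap. The diameter has exponential order $4^n$, but it falls short of $4^n$ by a superpolynomial factor. We find that factor, including the leading constant in its exponent. The lower bound holds for all but a doubly exponentially small fraction of unitaries.

Our approach comes from the analysis of convolutional networks by Long and Sedghi (2020), who build on Barron et al. (1999). They describe each large operator by its small kernel, and measure parameters in a norm that sums over the layers. They show that the network is a Lipschitz function of its parameters in this norm, and then cover the parameter ball by a volume argument. The resulting covers have size $(B/\epsilon)^W$, where $W$ is the number of parameters, so even exponentially high accuracy is cheap.

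We need accuracy about $2^{-n}$, so this is the right form of bound. The obstacle is that a path has infinitely many parameters. We subdivide a short path along a tree, and record the few-qubit terms of the effective Hamiltonian of each piece. Up to a very small additive error, the endpoint is a Lipschitz function of these records, in a norm that sums over the tree. The way the error propagates through the tree also suggests a hierarchy of commutators, which yields the matching upper bound.

**Related previous work.** For a sufficiently large penalty, Nielsen et al. (2006) approximated a path of length $L$ by $\mathrm{poly}(n)L^3$ gates, which gives a lower bound of about $4^{n/3}$ on the diameter. Brown (2023) obtained his bound from the Bishop–Gromov inequality, and later gave a simulation whose cost is quadratic in $L$ (Brown, 2024). Poulin et al. (2011) used simulation and counting to show that most states cannot be reached in polynomial time.

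We use several other known ideas. Lemma 2.3 is Maurey's sampling argument (Pisier, 1981) applied to a product, much as in randomized Hamiltonian simulation (Campbell, 2019). Lemma 2.4 rests on the differential equation of Magnus (1954). Norms that weight an interaction exponentially in its size are common in many-body physics (Abanin et al., 2017). The upper bound combines nested group commutators, familiar from the Solovay–Kitaev theorem (see Dawson and Nielsen, 2006), with matching pursuit (Mallat and Zhang, 1993).

**Notation.** A *string* is a tensor product of $n$ matrices from $\{I,\sigma^x,\sigma^y,\sigma^z\}$. Its weight $|P|$ is the number of factors other than $I$. There are $N_k=\binom nk3^k$ strings of weight $k$. For a matrix $A=\sum_Pa_PP$, put
$$\|A\|_1=\sum_P|a_P|,\qquad \|A\|_2=\Big(\sum_P|a_P|^2\Big)^{1/2}.$$
The first norm is submultiplicative and dominates the operator norm. The second is the normalized Hilbert–Schmidt norm, so it is unitarily invariant. The maps $\Pi_k$ and $\Pi_{\le k}$ keep the terms of weight $k$ and of weight at most $k$.

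The Lie algebra $\mathfrak g$ of $SU(2^n)$ is the real span of the matrices $iP$ with $P\ne I$. We write $\mu$ for Haar probability measure on $SU(2^n)$, $\operatorname{Log}$ for the principal matrix logarithm, and $\log$ for the logarithm to base 2. Throughout,
$$\lambda_n=\sqrt{n\log n}.$$

## 2 Bounds for a basic setting

We begin with the geometry in which interactions of three or more qubits are forbidden.

### 2.1 The setting and the bounds

A *path* is a solution of $U'(t)=X(t)U(t)$ with $U(0)=I$, where $X:[0,1]\to\mathfrak g$ is integrable. Its *endpoint* is $U(1)$. It is *two-local* if $X(t)=\Pi_{\le2}X(t)$ for all $t$. Define
$$\mathcal C(U)=\inf\int_0^1\|X(t)\|_2\,dt,$$
where the infimum is over two-local paths with endpoint $U$. The diameter of the geometry is $\sup_U\mathcal C(U)$.

**Theorem 2.1 (Basic bounds).** *For any $\epsilon\in(0,1)$ and all large enough $n$, every $U\in SU(2^n)$ satisfies*
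$$\mathcal C(U)\le 4^n\,2^{-(1-\epsilon)\lambda_n},$$
*and*
$$\mu\left\{U:\ \mathcal C(U)<4^n\,2^{-(1+\epsilon)\lambda_n}\right\}\le\exp(-4^n/400).$$

On two-local generators, $\|X\|_2\le\|X\|_1\le3n\|X\|_2$. The theorem is therefore unchanged if speed is measured by $\|\cdot\|_1$ or by the operator norm.

### 2.2 Tools

The first lemma is the standard volume bound (see Long and Sedghi, 2020, Appendix A). It matters that the norm is arbitrary.

**Lemma 2.2.** *In a real normed space of dimension $W$, if $0<r\le R$, then a ball of radius $R$ can be covered by at most $(3R/r)^W$ balls of radius $r$.*

The next lemma turns a cover for short paths into a volume bound for long ones. It is proved in Appendix A. The members of a cover may be arbitrary matrices.

**Lemma 2.3.** *Let $n\ge2$, and suppose that $\mathcal B\subseteq SU(2^n)$ has an $\eta$-cover of size $\mathcal N$ with respect to $\|\cdot\|_1$. Let $m\ge1$ and $s=\lceil100m\eta^2\rceil$. The unitaries within $\|\cdot\|_2$-distance $1/4$ of a product of $m$ members of $\mathcal B$ lie in a set of measure at most*
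$$\big(\mathcal N\,4^{(n+1)s}\big)^m\exp(-4^n/200).$$

For $\rho\ge1$ and $X=\sum_Px_P\,iP\in\mathfrak g$, let
$$\|X\|_{(\rho)}=\sum_P|x_P|\,\rho^{|P|-1}.$$
Two strings that fail to commute must share a qubit, so their product has weight at most $|P|+|Q|-1$. Hence
$$\|[X,Y]\|_{(\rho)}\le2\|X\|_{(\rho)}\|Y\|_{(\rho)}.\tag{1}$$
This gives the following layer-by-layer estimate, proved in Appendix B.

**Lemma 2.4.** *Let $\rho\ge1$.*

*(a) If a path satisfies $\int\|X(t)\|_{(\rho)}dt\le1/10$, then $\operatorname{Log}U(1)\in\mathfrak g$ and $\|\operatorname{Log}U(1)\|_{(\rho)}\le2\int\|X(t)\|_{(\rho)}dt$.*

*(b) If $X_j,Y_j\in\mathfrak g$, and both $\sum_{j=1}^g\|X_j\|_{(\rho)}$ and $\sum_{j=1}^g\|Y_j\|_{(\rho)}$ are at most $1/10$, then*
$$\big\|\operatorname{Log}(e^{X_g}\cdots e^{X_1})-\operatorname{Log}(e^{Y_g}\cdots e^{Y_1})\big\|_{(\rho)}\le2\sum_{j=1}^g\|X_j-Y_j\|_{(\rho)}.$$

For the upper bound, we track progress using
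$$\delta(U)=\min\{\|X\|_2:\ X\in\mathfrak g,\ e^X=U\},$$
which is the distance from $I$ to $U$ in the bi-invariant metric. The eigenangles of $U$ can be chosen with sum zero inside an interval of length $2\pi$, so $\delta(U)\le\pi$. The curve $t\mapsto e^{Y+t(X-Y)}$ has speed at most $\|X-Y\|_2$, so
$$\delta(e^Xe^{-Y})\le\|X-Y\|_2.\tag{2}$$

**Lemma 2.5.** *Let $X\in\mathfrak g$, and let $A$ be its restriction to some set of strings. Suppose that every coefficient of $X$ has absolute value at most $\|A\|_2$. If $Y\in\mathfrak g$ and $\|Y-A\|_1\le\|A\|_2/8$, then*
$$\delta(e^Xe^{-Y})^2\le\|X\|_2^2-\tfrac12\|A\|_2^2.$$

*Proof.* Put $E=Y-A$. The bound on the coefficients gives $|\langle X-A,E\rangle|\le\|A\|_2\|E\|_1\le\|A\|_2^2/8$. Therefore
$$\|X-Y\|_2^2\le\|X\|_2^2-\|A\|_2^2+\tfrac14\|A\|_2^2+\tfrac1{64}\|A\|_2^2,$$
and (2) finishes the proof. ∎

Concatenating and reversing paths shows that $\mathcal C(UV)\le\mathcal C(U)+\mathcal C(V)$ and $\mathcal C(U^{-1})=\mathcal C(U)$.

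We also need some standard facts about the Clifford group (see Aaronson and Gottesman, 2004). It acts by conjugation, permuting the non-identity strings transitively up to sign, so it preserves $\|\cdot\|_1$. Up to a phase, each Clifford unitary is a product of $O(n^2)$ two-qubit gates, so conjugating by it changes $\mathcal C$ by $O(n^2)$. Conjugating by single-qubit Clifford gates or by a permutation of the qubits preserves weights, so it does not change $\mathcal C$.

### 2.3 Proof of the lower bound of Theorem 2.1

The *mass* of a path is $\int\|X(t)\|_1dt$. Let $\mathcal B$ be the set of endpoints of two-local paths of mass at most $1/20$. We first parameterize $\mathcal B$.

Fix integers $g\ge2$ and $2\le k\le n$, and put $\rho_j=g^{k-j}$. Given a two-local path of mass at most $1/20$, call the whole path the piece of level $k$. Split each piece of level $j>1$ into $g$ consecutive pieces of equal mass, which have level $j-1$. There are $\rho_j$ pieces of level $j$, each of mass at most $1/(20\rho_j)$.

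For a piece $v$, let $\Omega_v$ be the logarithm of the unitary that it generates. A two-local generator satisfies $\|X\|_{(\rho)}\le\rho\|X\|_1$. So, for $v$ of level $j$, Lemma 2.4(a) gives
$$\|\Omega_v\|_{(\rho)}\le\frac{\rho}{10\rho_j}\qquad(1\le\rho\le\rho_j).\tag{3}$$

The *parameter vector* $\Theta$ of the path consists of the matrices $\Theta_v=\Pi_{\le j}\Omega_v$, for all $j<k$ and all pieces $v$ of level $j$. We use the norm
$$\|\Theta\|_\Sigma=\sum_{j=1}^{k-1}\ \sum_{v\text{ of level }j}\|\Theta_v\|_{(\rho_j)}.$$
By (3), $\|\Theta\|_\Sigma\le g^k$. Finally, let
$$\xi=(2g)^k\,g^{-k(k-1)/2}.$$

**Lemma 2.6.** *If two such paths have endpoints $V,\tilde V$ and parameter vectors $\Theta,\tilde\Theta$, then*
$$\|V-\tilde V\|_1\le4\|\Theta-\tilde\Theta\|_\Sigma+2\xi.$$

*Proof.* With sums running over the pieces of level $j$, put
$$\Delta_j=\sum_v\|\Omega_v-\tilde\Omega_v\|_{(\rho_j)},\qquad p_j=\sum_v\|\Theta_v-\tilde\Theta_v\|_{(\rho_j)}.$$
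By (3), Lemma 2.4(b) applies with $\rho=\rho_{j+1}$ to the $g$ children of each piece of level $j+1$. Thus
$$\Delta_{j+1}\le2\sum_{v\text{ of level }j}\|\Omega_v-\tilde\Omega_v\|_{(\rho_{j+1})}.$$
The terms of weight at most $j$ contribute at most $p_j$ to the last sum. For a term of weight at least $j+1$, replacing $\rho_j$ by $\rho_{j+1}=\rho_j/g$ divides its norm by at least $g^j$. Hence
$$\Delta_{j+1}\le2p_j+2g^{-j}\Delta_j.$$
We have $2g^{-j}\le1$, and (3) gives $\Delta_1\le g^{k-1}$. Iterating,
$$\Delta_k\le2\sum_{j<k}p_j+g^{k-1}\prod_{j=1}^{k-1}(2g^{-j})\le2\|\Theta-\tilde\Theta\|_\Sigma+\xi.$$
Since $\rho_k=1$, we have $\Delta_k=\|\operatorname{Log}V-\operatorname{Log}\tilde V\|_1$. Both logarithms have $\|\cdot\|_1$-norm at most $1/10$, so $\|V-\tilde V\|_1\le e^{1/10}\Delta_k\le2\Delta_k$. ∎

**Lemma 2.7.** *For any $\epsilon\in(0,1)$ and all large enough $n$, the set $\mathcal B$ has a $(2^{-n}/10)$-cover with respect to $\|\cdot\|_1$ whose size $\mathcal N$ satisfies*
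$$\log\mathcal N\le2^{(1+2\epsilon/3)\lambda_n}.$$

*Proof.* Take $k=\lceil(2+\epsilon)\sqrt{n/\log n}\,\rceil$ and $g=\lceil3en/k\rceil$. Then $\log g=(\frac12+o(1))\log n$, and so
$$\log(1/\xi)=\big((1+\epsilon/2)^2+o(1)\big)n,\qquad k\log(2g)=(1+\epsilon/2+o(1))\lambda_n.$$
In particular, $\xi\le2^{-n}/100$ for large $n$.

For $1\le j\le k$, the number of strings of weight at most $j$ is at most
$$(3en/j)^j\le g^j(k/j)^j\le g^je^{k/e}\le g^j2^k.$$
There are $g^{k-j}$ pieces of level $j$, so the number of parameters is $W\le k(2g)^k$.

By Lemma 2.2, the parameter vectors can be covered by $(3g^k/\xi)^W$ balls of radius $\xi$. For each ball that contains the parameter vector of some path, choose one such path. By Lemma 2.6, the chosen endpoints form a $10\xi$-cover of $\mathcal B$. The logarithm of its size is $O(nW)$, which is within the claimed bound. ∎

*Proof (of the lower bound of Theorem 2.1).* Let $L=4^n2^{-(1+\epsilon)\lambda_n}$. A two-local path of length at most $L$ has mass at most $3nL$. Its endpoint is therefore a product of $m=\lceil60nL\rceil$ members of $\mathcal B$.

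Apply Lemma 2.3 with the cover from Lemma 2.7. For large $n$ we have $m\le4^n$, so $s=1$, and
$$m(\log\mathcal N+2n+2)=O\big(n\,4^n2^{-\epsilon\lambda_n/3}\big)=o(4^n).$$
This gives slightly more than we need. For large $n$,
$$\mu\{U:\ \|U-V\|_2\le1/4\text{ for some }V\text{ with }\mathcal C(V)<L\}\le\exp(-4^n/400).\tag{4}$$
∎

### 2.4 Proof of the upper bound of Theorem 2.1

A typical coefficient of a generator of norm one has size about $2^{-n}$. We show that a short path can produce many terms of this size at once.

Let $k\ge0$ and $g\ge1$ satisfy $1+kg\le n$. Single out one qubit, numbered $0$, and choose disjoint sets $J_1,\dots,J_k$ of $g$ other qubits each. Let $\tau_j$ be $\sigma_0^x$ for even $j$ and $\sigma_0^z$ for odd $j$. Define a set of $g^j$ strings by
$$\mathcal S_j=\{\tau_j\,\sigma^z_{u_1}\cdots\sigma^z_{u_j}:\ u_1\in J_1,\dots,u_j\in J_j\}.$$

**Lemma 2.8.** *Let $\theta_0,\dots,\theta_k\in(0,1/4]$, with $\theta_0\le1/(20(k+1))$. If $A\in\mathfrak g$ is supported on $\mathcal S_k$ and $\|A\|_1\le\theta_0\theta_1\cdots\theta_k$, then there is a $Y\in\mathfrak g$ with*
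$$\|Y-A\|_1\le20(k+1)\theta_0\|A\|_1,\qquad\mathcal C(e^Y)\le2\sum_{j=0}^k(2g)^{k-j+1}\theta_j.$$

*Proof.* By induction on $j$, we define $V_j(A)\in SU(2^n)$ for every $A\in\mathfrak g$ supported on $\mathcal S_j$ with $\|A\|_1\le\theta_0\cdots\theta_j$. The map $V_j$ will be continuous, with $V_j(0)=I$ and
$$\|V_j(A)-I-A\|_1\le10(j+1)\theta_0\|A\|_1.\tag{5}$$
Note that (5) implies $\|V_j(A)-I\|_1\le\frac32\|A\|_1\le\frac32\theta_0$. For $j=0$, take $V_0(A)=e^A$.

Now let $j\ge1$. For $u\in J_j$, put
$$G_u=\sigma_0^y\sigma_u^z,\qquad R_u=e^{i\theta_jG_u},\qquad D_u(B)=R_uBR_u^{-1}-R_u^{-1}BR_u,$$
and let $\gamma=2\sin(2\theta_j)\ge\theta_j$. If a string $P$ commutes with $G_u$, then $D_u(P)=0$. Otherwise, $D_u(P)=\gamma\,iG_uP$. Thus $\|D_u(B)\|_1\le\gamma\|B\|_1$ for all $B$. Moreover, $D_u/\gamma$ maps $\mathcal S_{j-1}$ bijectively, up to signs, onto the strings of $\mathcal S_j$ that contain $\sigma_u^z$.

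Write $A=\sum_{u\in J_j}A_u$, where $A_u$ collects the terms containing $\sigma_u^z$. Then $A_u=D_u(B_u)$ for a unique $B_u\in\mathfrak g$ supported on $\mathcal S_{j-1}$, and $\|B_u\|_1=\|A_u\|_1/\gamma\le\theta_0\cdots\theta_{j-1}$. Set
$$F_u=V_{j-1}(B_u),\qquad T_u=R_uF_uR_u^{-2}F_u^{-1}R_u,\qquad V_j(A)=\prod_{u\in J_j}T_u,$$
with the product taken in a fixed order.

To check (5), use the identity
$$T_u-I=D_u(F_u)\,\big(R_u^{-1}F_u^{-1}R_u\big).$$
The induction hypothesis gives $\|D_u(F_u)-A_u\|_1\le10j\theta_0\|A_u\|_1$. Taking adjoints preserves $\|\cdot\|_1$, and conjugating by $R_u^{-1}$ multiplies it by at most $\sqrt2$. So the second factor is within $\frac32\sqrt2\,\theta_0$ of $I$, and
$$\|T_u-I-A_u\|_1\le(10j+4)\theta_0\|A_u\|_1.$$
Let $b=\sum_u\|T_u-I\|_1\le\frac32\|A\|_1$. When the product is expanded in the matrices $T_u-I$, the terms of degree two or more have total norm at most $e^b-1-b\le b^2\le3\theta_0\|A\|_1$. This proves (5).

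Let $c_j$ be the supremum of $\mathcal C(V_j(A))$. Then $c_0\le\theta_0$ and $c_j\le2gc_{j-1}+4g\theta_j$, which gives the stated bound on the complexity.

Finally, take $Y=\operatorname{Log}V_k(A)$. The trace of $\operatorname{Log}V_k(tA)$ lies in $2\pi i\mathbb Z$, is continuous in $t\in[0,1]$, and vanishes at $t=0$. Hence $Y\in\mathfrak g$. The series for the logarithm gives
$$\|Y-(V_k(A)-I)\|_1\le\|V_k(A)-I\|_1^2\le3\theta_0\|A\|_1,$$
and adding (5) bounds the error. ∎

*Proof (of the upper bound of Theorem 2.1).* We repeatedly write the current unitary as $e^X$ with $\|X\|_2=\delta$ minimal, and replace it by $e^Xe^{-Y}$ at a cost of $\mathcal C(e^Y)$. We stop if $\delta=0$. There are two stages.

*First stage.* Take
$$k=\lfloor(2-\epsilon)\sqrt{n/\log n}\rfloor,\qquad g=\lfloor(n-1)/k\rfloor,\qquad N=g^k,\qquad\theta_j=(2g)^{-(k-j+1)}.$$
Then $\log N=(1-\epsilon/2+o(1))\lambda_n$ and $\log(1/(\theta_0\cdots\theta_k))=((1-\epsilon/2)^2+o(1))n$. So, for large $n$,
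$$\pi N^{3/2}2^{-n}\le\theta_0\cdots\theta_k,\qquad20(k+1)\theta_0\le\frac1{8\sqrt N}.\tag{6}$$

Suppose first that some coefficient of $X$ has absolute value at least $\sqrt N2^{-n}\delta$. Let $Y=A$ be the largest term of $X$. A Clifford conjugation turns $e^Y$ into a single-qubit rotation, so $\mathcal C(e^Y)=O(n^2)$.

Otherwise, consider the image of $\mathcal S_k$ under a uniformly random Clifford conjugation, ignoring signs. It contains any given non-identity string with probability $N/(4^n-1)$. For some such image, the restriction $A$ of $X$ therefore has $\|A\|_2^2\ge N4^{-n}\delta^2$. In particular, no coefficient of $X$ exceeds $\|A\|_2$ in absolute value. Also, $\|A\|_1\le\pi N^{3/2}2^{-n}$. By (6), we can apply Lemma 2.8 after undoing the conjugation. Conjugating back gives a $Y$ with
$$\|Y-A\|_1\le\frac{\|A\|_1}{8\sqrt N}\le\frac{\|A\|_2}8,\qquad\mathcal C(e^Y)\le2(k+1)+O(n^2).$$

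In both cases, Lemma 2.5 shows that $\delta^2$ is multiplied by at most $1-N4^{-n}/2$. After $\lceil16n^24^n/N\rceil$ steps, we have $\delta\le\pi e^{-4n^2}$, and the total cost is $O(n^44^n/N)$.

*Second stage.* From now on, let $A$ be the largest term of $X$, so that $2^{-n}\delta\le\|A\|_2=\|A\|_1\le\delta$. Let its weight be $w$. After single-qubit Clifford conjugations and a permutation, which cost nothing, Lemma 2.8 applies with $g=1$, $k=w-1$, and every $\theta_j=\delta^{1/n}$. For large $n$, it gives a $Y$ with
$$\|Y-A\|_1\le\|A\|_2/8,\qquad\mathcal C(e^Y)\le2^{n+2}\delta^{1/n}.$$
By Lemma 2.5, each step multiplies $\delta^2$ by at most $1-4^{-n}/2$. Continuing indefinitely costs at most
$$\sum_{t\ge0}2^{n+2}\,\pi e^{-4n}\exp\Big(-\frac t{4n4^n}\Big)=O(n8^ne^{-4n})=O(1).$$

Since $\delta\to0$, the products $e^{Y_t}\cdots e^{Y_1}$ converge to $U$. The corresponding paths have finite total length, so they concatenate to a two-local path with endpoint $U$. Therefore $\mathcal C(U)=O(n^44^n/N)$, which is at most $4^n2^{-(1-\epsilon)\lambda_n}$ for large $n$. ∎

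### 2.5 Comparisons

Covering a constant fraction of $SU(2^n)$ at small constant accuracy takes $\exp(\Omega(4^n))$ balls. A simulation of paths of length $L$ by $L^3$ or $L^2$ gates gives covers whose logarithmic size is about $L^3$ or $L^2$. Such covers say nothing once $L$ reaches $4^{n/3}$ or $2^n$. The cover of Section 2.3 has logarithmic size $L\,2^{(1+o(1))\lambda_n}$, and the upper bound shows that this is sharp at the scale of the diameter.

Theorem 2.1 also separates length from circuit size. Most unitaries need $4^n/\mathrm{poly}(n)$ two-qubit gates, even for approximation within a small constant (Knill, 1995). Their circuit size thus exceeds their geometric complexity by a factor of $2^{(1+o(1))\lambda_n}$. In particular, there is no general simulation of paths of length $L$ by $\mathrm{poly}(n)\,L$ gates.

## 3 More general bounds

We now allow all interactions, at a price that depends on their weight.

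### 3.1 The setting

A *penalty schedule* is a sequence $\mathbf q=(q_1,\dots,q_n)$ with each $q_k\ge1$. Under $\mathbf q$, a path has length
$$\int_0^1\Big(\sum_kq_k\|\Pi_kX(t)\|_2^2\Big)^{1/2}dt,$$
and $\mathcal C_{\mathbf q}(U)$ is the infimum of the lengths of the paths with endpoint $U$.

The standard schedule of Nielsen et al. (2006), called the *cliff* schedule by Brown (2023), has $q_1=q_2=1$ and $q_k=q$ for $k\ge3$. The *binomial* schedule, also studied by Brown, has $q_k=N_k^\alpha$.

**Theorem 3.1 (General bounds).** *Fix $\epsilon\in(0,1)$ and $\alpha\ge1$. There is a constant $C_\alpha$ such that the following holds for all large enough $n$. Each upper bound holds for every $U\in SU(2^n)$, and each lower bound holds outside a set of measure $\exp(-4^n/400)$.*

*(a) For the cliff schedule with any $q\ge1$,*
$$\min\Big\{\tfrac14\sqrt q,\ 4^n2^{-(1+\epsilon)\lambda_n}\Big\}\le\mathcal C_{\mathbf q}(U)\le\min\Big\{\pi\sqrt q,\ 4^n2^{-(1-\epsilon)\lambda_n}\Big\}.$$

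*(b) For the binomial schedule,*
$$n^{-4}\,4^{\alpha n/(\alpha+1)}\le\mathcal C_{\mathbf q}(U)\le C_\alpha\,n^{\alpha+4}\,4^{\alpha n/(\alpha+1)}.$$

### 3.2 Proof of Theorem 3.1

*Proof (of part (a)).* The upper bound follows from $\mathcal C_{\mathbf q}\le\mathcal C$ and $\mathcal C_{\mathbf q}\le\sqrt q\,\delta$.

For the lower bound, we discard the expensive terms, as in Nielsen et al. (2006). Let $L$ be the claimed lower bound, and take a path to $U$ of length less than $L$. Let $V$ be the endpoint of the path generated by $\Pi_{\le2}X(t)$. Then $\mathcal C(V)<L$. Differentiating $V(t)^{-1}U(t)$ gives
$$\|U-V\|_2\le\int\|X(t)-\Pi_{\le2}X(t)\|_2\,dt\le L/\sqrt q\le1/4.$$
Now apply (4). ∎

For part (b), a single level of parameters is enough. Define
$$\|A\|_*=\sum_{k=0}^nN_k^{\alpha/2}\|\Pi_kA\|_2.$$

**Lemma 3.2.** *Under the binomial schedule, the endpoint $V$ of any path of length at most $1/(2n^{3/2})$ satisfies $\|V\|_*\le e$.*

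*Proof.* Fix weights $j,l,k$. For a string $R$ of weight $k$, let $r$ count the pairs $(P,Q)$ of weights $j$ and $l$ whose product is a multiple of $R$. By symmetry, $r$ does not depend on $R$, so $rN_k\le N_jN_l$. The Cauchy–Schwarz inequality, applied to each coefficient, gives
$$\|\Pi_k(\Pi_jA\cdot\Pi_lB)\|_2\le\sqrt r\,\|\Pi_jA\|_2\|\Pi_lB\|_2.$$
Since $r$ is a nonnegative integer and $\alpha\ge1$, we have $N_k^{\alpha/2}\sqrt r\le(rN_k)^{\alpha/2}\le(N_jN_l)^{\alpha/2}$. Summing over $j,l,k$ yields
$$\|AB\|_*\le(n+1)\|A\|_*\|B\|_*.$$
Also, $\|I\|_*=1$, and $\|X(t)\|_*$ is at most $\sqrt n$ times the speed of the path. Grönwall's inequality now gives $\|V\|_*\le\exp((n+1)/(2n))\le e$. ∎

*Proof (of part (b)).* Put $K=4^{n/(\alpha+1)}$, so that $K^{\alpha+1}=4^n$.

For the lower bound, let $\mathcal B$ now be the set of endpoints described in Lemma 3.2. For $V\in\mathcal B$, we have
$$\sum_kN_k^{(\alpha-1)/2}\|\Pi_kV\|_1\le\|V\|_*\le e.$$
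Hence the weights with $N_k>K$ contribute at most $a=eK^{(1-\alpha)/2}$ to $\|V\|_1$. The rest of $V$ lies in a $\|\cdot\|_1$-ball of radius $e$, in a space of real dimension at most $2(n+1)K$. By Lemma 2.2, $\mathcal B$ has a $2a$-cover with $\log\mathcal N=O(n^2K)$.

If $\mathcal C_{\mathbf q}(U)<K^\alpha/n^4$, then $U$ is a product of $m=\lceil2K^\alpha/n^{5/2}\rceil$ members of $\mathcal B$. In Lemma 2.3 we have $s=\lceil400ma^2\rceil=O(K)$, and
$$m\big(\log\mathcal N+(2n+2)s\big)=O(4^n/\sqrt n).$$
The lower bound follows.

For the upper bound, note that $N_1\le K<N_n$ for large $n$, and that $N_{k+1}\le3nN_k$. So there is a $k\ge1$ with $K/(3n)\le N_k\le K$.

Descend as in Section 2.4. Given $X$ with $\|X\|_2=\delta$, some Clifford image of the strings of weight $k$ carries a restriction $A$ of $X$ with $\|A\|_2^2\ge N_k4^{-n}\delta^2$. Choose $t\in(0,1]$ so that $Y=tA$ has $\|Y\|_2^2=N_k4^{-n}\delta^2$. By (2),
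$$\delta(e^Xe^{-Y})^2\le\delta^2-(2t-t^2)\|A\|_2^2\le(1-N_k4^{-n})\delta^2.$$
A two-qubit gate now costs $O_\alpha(n^\alpha)$. Since $N_k^{(\alpha+1)/2}\le2^n$,
$$\mathcal C_{\mathbf q}(e^Y)\le\pi N_k^{(\alpha+1)/2}2^{-n}+O_\alpha(n^{\alpha+2})=O_\alpha(n^{\alpha+2}).$$
After $O_\alpha(n4^n/N_k)=O_\alpha(n^2K^\alpha)$ steps, we have $\delta\le2^{-\alpha n}$. Every penalty is at most $4^{\alpha n}$, so the remaining unitary costs at most $1$. The total is $O_\alpha(n^{\alpha+4}K^\alpha)$. ∎

### 3.3 More comparisons

For the cliff schedule, the lower bound of Brown (2023) is $\min\{\sqrt q,2^n\}$ up to polynomial factors. It is tight for $q\le4^n$. Part (a) shows that the diameter remains proportional to $\sqrt q$ until $q=16^n2^{-(2+o(1))\lambda_n}$, and only then saturates.

For the binomial schedule with $\alpha>1$, the two direct constructions are a bi-invariant geodesic and a circuit. Up to polynomial factors, they give upper bounds of $2^{\alpha n}$ and $4^n$. Part (b) shows that both are exponentially far from optimal. For example, when $\alpha=2$ both give $4^n$, while the diameter is $4^{2n/3}$ up to polynomial factors.

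We do not determine the diameter for every schedule. In particular, the proof of Lemma 3.2 does not cover penalties of the form $q_k=x^k$.

## A Proof of Lemma 2.3

Let $V=V_m\cdots V_1$ with each $V_j\in\mathcal B$. Write $V_j=\hat V_j+E_j$, where $\hat V_j$ belongs to the cover and $\|E_j\|_1\le\eta$. Splitting the coefficients into real and imaginary parts shows that $E_j$ lies in the convex hull of
$$\mathcal T=\{2\eta\,\omega P:\ \omega\in\{\pm1,\pm i\},\ P\text{ a string}\},$$
a set of size $4^{n+1}$.

Independently for each $j$, let $\tilde E_j$ be the average of $s$ independent random members of $\mathcal T$ with mean $E_j$. Put $F_j=\hat V_j+\tilde E_j$. Every $T\in\mathcal T$ has $T^\dagger T=4\eta^2I$, so
$$\mathbb E F_j=V_j,\qquad\mathbb E F_j^\dagger F_j=I+\frac{4\eta^2I-E_j^\dagger E_j}{s}\preceq\Big(1+\frac{4\eta^2}s\Big)I.$$
The product $F=F_m\cdots F_1$ has mean $V$. Taking expectations one factor at a time,
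$$\mathbb E\|F-V\|_2^2=\mathbb E\|F\|_2^2-1\le(1+4\eta^2/s)^m-1\le e^{1/25}-1<1/16.$$
So some value of $F$ is within $1/4$ of $V$. Over all $V$, there are at most $(\mathcal N4^{(n+1)s})^m$ possible values of $F$. The set in the lemma is therefore covered by this many $\|\cdot\|_2$-balls of radius $1/2$.

It remains to bound the measure of one ball. Let $D=2^n$. We use concentration of measure on $SU(D)$ (Meckes, 2019, Theorem 5.17): if $f$ is $\ell$-Lipschitz with respect to the unnormalized Hilbert–Schmidt norm, then
$$\mu\{f\ge\mathbb Ef+t\}\le\exp\Big(-\frac{(D-2)t^2}{24\ell^2}\Big).$$
Suppose that the ball contains a unitary $U_0$. Every unitary $U$ in it has $\|U-U_0\|_2\le1$, which means that
$$f(U):=D^{-1}\operatorname{Re}\operatorname{Tr}(U_0^\dagger U)\ge1/2.$$
This function has mean zero and is $D^{-1/2}$-Lipschitz. For $D\ge4$, the measure of the ball is thus at most $\exp(-D(D-2)/96)\le\exp(-4^n/200)$. ∎

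## B Proof of Lemma 2.4

Write $\|\cdot\|$ for $\|\cdot\|_{(\rho)}$, and let $\phi(z)=(e^z-1)/z$. The derivative of the exponential map is given by
$$(de^\Omega)\,e^{-\Omega}=\phi(\operatorname{ad}\Omega)\,d\Omega.$$
If $\|\Omega\|\le1/8$, then (1) shows that $\operatorname{ad}\Omega$ has norm at most $1/4$. In that case $\phi(\operatorname{ad}\Omega)$ is within $\sum_{j\ge1}4^{-j}/(j+1)!<1/7$ of the identity, and its inverse has norm at most $7/6$.

(a) The norm $\|\cdot\|$ dominates the operator norm, so $U(t)$ stays within $1/10$ of $I$ in operator norm. Thus $\Omega(t)=\operatorname{Log}U(t)$ is well defined and absolutely continuous. It is traceless by continuity, and it satisfies $\phi(\operatorname{ad}\Omega)\Omega'=X$. As long as $\|\Omega\|\le1/8$, we have
$$\|\Omega(t)\|\le\frac76\int_0^t\|X\|\le\frac7{60}<\frac18.$$
By continuity, this holds for all $t\le1$.

(b) The tuples with $\sum_j\|X_j\|\le1/10$ form a convex set. On this set, the proof of (a) shows that $U=e^{X_g}\cdots e^{X_1}$ satisfies $\|\operatorname{Log}U\|\le1/8$. If only $X_j$ is varied, then
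$$(dU)\,U^{-1}=e^{\operatorname{ad}X_g}\cdots e^{\operatorname{ad}X_{j+1}}\,\phi(\operatorname{ad}X_j)\,dX_j.$$
By (1), the right side has norm at most $\exp(2\sum_l\|X_l\|)\,\|dX_j\|\le e^{1/5}\|dX_j\|$. Summing over the layers,
$$\|d\operatorname{Log}U\|\le\tfrac76e^{1/5}\sum_j\|dX_j\|\le2\sum_j\|dX_j\|.$$
Integrating along the segment between the two tuples proves (b). ∎
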